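\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem*{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}

\title{The R\'enyi Entropy Power Inequality of Dembo, Cover and Thomas\\ \emph{via} a Pointwise H\"older Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the R\'enyi entropy power inequality of Dembo, Cover and Thomas (that is, of the sharp Young inequality and its reverse), with all cases of equality. It covers every dimension, all orders with $1/p+1/q=1+1/r$ that lie together in $(1,\infty)$ or together in $(0,1)$, and arbitrary densities in $L^p$ and $L^q$. On the real line, one factorization of the integrand lets H\"older's inequality bound the convolution at each point, and the bound integrates exactly to the optimal constant. The factorization uses the monotone maps of Barthe's proof but needs no duality, approximation or smoothing. In higher dimensions, both the inequality and its equality case are read off from one-dimensional marginals.
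\end{abstract}

\section{Introduction}

Shannon's entropy power inequality (EPI)~\cite{Shannon} is the limit, as the orders tend to one, of the inequality
\begin{equation}\label{repi}
h_r(\sqrt{\lambda}X+\sqrt{1-\lambda}\,Y)-\lambda h_p(X)-(1-\lambda)h_q(Y)
\geq \frac n2\, r'\Bigl(\frac{\log r}{r}-\frac{\log p}{p}-\frac{\log q}{q}\Bigr)
\end{equation}
for the R\'enyi entropies of independent $X,Y\in\R^n$, where the parameters are related as in Definition~\ref{orders} below. Dembo, Cover and Thomas~\cite{DCT} obtained~\eqref{repi} as a restatement of the sharp Young inequality~\cite{Beckner,BL} and of its reverse~\cite{BL}; for the extremizers see~\cite{BL,Lieb}. It is the central theorem of Rioul's article~\cite{Rioul18}, which derives several other R\'enyi EPIs from it.

The known proofs include heat flow and semigroup arguments~\cite{CLL,BennettBez,CDP}, an entropic argument~\cite{CEL} and a stochastic one~\cite{Lehec}. The simplest we know of is Barthe's transport proof~\cite{Barthe}. It first reduces to positive continuous functions on the line, then introduces a dual function and makes a nonlinear change of variables in the plane. Orders $<1$ are reached by a change of exponents. Equality is settled for $n=1$ by showing that convolutions of extremizers are extremizers and taking Fourier transforms. Rioul~\cite{Rioul18,Rioul19} gave an information-theoretic transport proof directly in $\R^n$, for densities regular enough to be images of a normal density under a diffeomorphism.

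The present proof keeps the monotone maps, the rotation and the arithmetic-geometric mean inequality of~\cite{Barthe,Rioul18}, and dispenses with the other steps just listed. The main observation is that H\"older's inequality can be applied to the convolution integral itself, one point at a time, with the same explicit weight for orders above and below one. The weight only involves maps \emph{towards} the normal density. These are absolutely continuous however irregular the data are, as the following standard lemma shows.

\begin{Notation}
All functions are Borel measurable, and $\|f\|_p=(\int f^p)^{1/p}$ for $f\geq0$ and $p>0$. We let $\gamma(s)=e^{-\pi s^2}$ on $\R$, so that $\int\gamma=1$ and $\|\gamma\|_p=p^{-1/(2p)}$.
\end{Notation}

\begin{Lemma}[Normal Score]\label{score}
Let $f:\R\to[0,\infty)$ satisfy $\|f\|_p=\|\gamma\|_p$. There exist an open interval $I$, outside which $f=0$ a.e., and a nondecreasing, locally absolutely continuous map $S$ of $I$ onto $\R$ such that
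\begin{equation}\label{scoreeq}
f=\gamma(S)\,(S')^{1/p}\quad\text{a.e. on } I.
\end{equation}
\end{Lemma}

\begin{proof}
Put $F(x)=\int_{-\infty}^xf^p$ and $\Gamma(s)=\int_{-\infty}^s\gamma^p$. Take $I=\{0<F<\Gamma(\infty)\}$ and $S=\Gamma^{-1}\circ F$. As $F$ is absolutely continuous and $\Gamma^{-1}$ is $C^1$, we may differentiate $\Gamma(S)=F$ a.e.
\end{proof}

Apart from linear changes of variables, we shall only use the substitution rule in one variable:
\begin{equation}\label{subst}
\int_I\varphi(S)\,S'=\int_{S(I)}\varphi .
\end{equation}
It holds for any continuous $\varphi\geq0$ and any nondecreasing, locally absolutely continuous $S$ on an interval $I$, by the chain rule applied to a primitive of $\varphi$.

Section~\ref{secprelim} restates~\eqref{repi} in terms of norms. Section~\ref{secpoint} proves the pointwise bound and settles the case $n=1$. Section~\ref{secmain} passes to any dimension, and Section~\ref{secconcl} compares the proof with its predecessors.

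\section{Preliminary Definitions}\label{secprelim}

\begin{Definition}[Admissible Orders]\label{orders}
Write $p'=p/(p-1)$. The orders $p,q,r$ are \emph{admissible} if they all lie in $(1,\infty)$ or all lie in $(0,1)$, and $1/p'+1/q'=1/r'$. We then set
\begin{equation}
\lambda=\frac{r'}{p'},\qquad \mu=\frac{r'}{q'}=1-\lambda,\qquad a=\sqrt\lambda,\qquad b=\sqrt\mu .
\end{equation}
\end{Definition}

Admissible orders are fixed from now on. Note that $0<\lambda<1$, that $r'$ has the sign of $r-1$, and that
\begin{equation}\label{expo}
\frac1p=\frac1r+\frac{\mu}{r'},\qquad\qquad \frac1q=\frac1r+\frac{\lambda}{r'}.
\end{equation}

\begin{Definition}[R\'enyi Entropy]
For $X$ with density $f$, let $h_p(X)=-p'\log\|f\|_p$.
\end{Definition}

\begin{Definition}[Deficit]\label{deficit}
Let $f\in L^p(\R^n)$ and $g\in L^q(\R^n)$ be nonnegative, with nonzero norms. Set
\begin{equation}\label{star}
(f\star g)(z)=\int_{\R^n}f(az-bt)\,g(bz+at)\d t
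\end{equation}
and define the \emph{deficit}, which a priori lies in $[-\infty,\infty]$, by
\begin{equation}
\delta(f,g)=r'\log\frac{C^n\,\|f\|_p\|g\|_q}{\|f\star g\|_r},
\qquad\text{where}\quad C=\frac{\|\gamma\|_r}{\|\gamma\|_p\|\gamma\|_q}.
\end{equation}
\end{Definition}

If $f,g$ are the densities of independent $X,Y$, then $f\star g$ is the density of $aX+bY$, and $\delta(f,g)$ is exactly the left side of~\eqref{repi} minus the right side. So we have to show that $\delta\geq0$ and find when $\delta=0$. The deficit does not change if $f$ and $g$ are multiplied by positive constants, modified on null sets, or composed with the same orthogonal map of $\R^n$.

\section{A Pointwise Inequality}\label{secpoint}

In this section $n=1$, and $f,g$ are as in Definition~\ref{deficit}, normalized by $\|f\|_p=\|\gamma\|_p$ and $\|g\|_q=\|\gamma\|_q$. With $w=f\star g$, the deficit becomes
\begin{equation}\label{normalized}
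\delta(f,g)=r'\log\frac{\|\gamma\|_r}{\|w\|_r}.
\end{equation}
Lemma~\ref{score} gives maps $S:I\to\R$ for $(f,p)$ and $T:J\to\R$ for $(g,q)$. We take $f=0$ outside $I$ and $g=0$ outside $J$, and use the versions of $S'$ and $T'$ for which~\eqref{scoreeq} holds at every point. For $(x,y)\in I\times J$, rotate the two scores,
\begin{equation}
U=aS(x)+bT(y),\qquad V=-bS(x)+aT(y),
\end{equation}
and define
\begin{equation}
M=\gamma(U)^r\,\gamma(V)\,S'(x)\,T'(y),\qquad\qquad L=\gamma(V)\,S'(x)^{\mu}\,T'(y)^{\lambda}.
\end{equation}
Both $M$ and $L$ are set to zero outside $I\times J$. Since $\gamma(S)\gamma(T)=\gamma(U)\gamma(V)$, relations~\eqref{scoreeq} and~\eqref{expo} give the factorization on which the proof rests:
\begin{equation}\label{factor}
f(x)\,g(y)=M^{1/r}\,L^{1/r'}\qquad\text{wherever } f(x)g(y)>0.
\end{equation}
Elsewhere $M=L=0$. Let $m(z)=\int M\d t$ and $\ell(z)=\int L\d t$, where the integrals are taken along the line
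\begin{equation}\label{line}
x=az-bt,\qquad y=bz+at\qquad(t\in\R)
\end{equation}
that defines $w(z)$ in~\eqref{star}.

\begin{Theorem}[Pointwise Inequality on the Line]\label{pointwise}
With the above normalization, $\int m=\int\gamma^r$, and for every $z\in\R$,
\begin{equation}
w(z)^r\leq m(z)\quad\text{if } r>1,\qquad\qquad w(z)^r\geq m(z)\quad\text{if } r<1.
\end{equation}
\end{Theorem}

\begin{proof}
The line~\eqref{line} meets $I\times J$ in an interval, possibly empty, on which $\mathrm{d}V/\mathrm{d}t=\mu S'(x)+\lambda T'(y)$ a.e. The arithmetic-geometric mean inequality and~\eqref{subst} give
\begin{equation}\label{amgm}
\ell(z)\leq\int\gamma(V)\bigl(\mu S'(x)+\lambda T'(y)\bigr)\d t\leq\int\gamma=1 .
\end{equation}
Now apply H\"older's inequality along the line. For $r>1$ apply it to~\eqref{factor}, and for $r<1$ to the same identity written as $M=(fg)^rL^{1-r}$. This yields
\begin{equation}\label{holder}
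w^r\leq m\,\ell^{\,r-1}\leq m\quad(r>1),\qquad\qquad m\leq w^r\ell^{\,1-r}\leq w^r\quad(r<1).
\end{equation}
Finally, substituting $s=S(x)$ and then $u=T(y)$, and rotating,
\[
\int m=\iint M\d x\d y=\iint\gamma(as+bu)^r\,\gamma(-bs+au)\d s\d u=\int\gamma^r.\qedhere
\]
\end{proof}

Because $f$ and $g$ have not been approximated, the same computation identifies the extremizers.

\begin{Corollary}[One-Dimensional Case]\label{dimone}
For $n=1$ one has $\delta(f,g)\geq0$. If $\delta(f,g)=0$, then $f$ and $g$ are a.e.\ proportional to normal densities with the same variance.
\end{Corollary}

\begin{proof}
Integrating Theorem~\ref{pointwise} over $z$ shows that~\eqref{normalized} is nonnegative.

If it is zero, then $w^r=m<\infty$ a.e. By~\eqref{holder}, the set $E=\{\ell=1\}$ contains almost every $z$ with $w(z)>0$; in particular it has positive measure. For each $z\in E$, equality in~\eqref{amgm} forces
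\begin{equation}\label{slopes}
S'(x)=T'(y)\quad\text{at almost every point of the line~\eqref{line} in } I\times J.
\end{equation}
By Fubini's theorem, $S'(x)=T'(y)$ a.e.\ on the product set $\{f>0\}\times\{g>0\}$. Hence $S'$ and $T'$ are a.e.\ equal to one constant $k>0$ on $\{f>0\}$ and $\{g>0\}$ respectively. They vanish on the rest of $I$ and $J$.

It remains to exclude gaps in the supports. The monotone maps $S,T$ are Lipschitz and onto $\R$, so $I=J=\R$. Thus~\eqref{slopes} says that for each $z\in E$,
\begin{equation}\label{reflect}
S'(x)=T'\bigl((z-ax)/b\bigr)\quad\text{for a.e. } x\in\R .
\end{equation}
Comparing two points $z_1,z_2\in E$ shows that $(z_1-z_2)/a$ is a period of $S'$. As $E$ is uncountable, $S'$ has arbitrarily small nonzero periods, and is therefore a.e.\ constant. So is $T'$, by~\eqref{reflect}. It follows that $S(x)=k(x-x_0)$ and $T(y)=k(y-y_0)$ for some $x_0,y_0$, and~\eqref{scoreeq} gives the conclusion.
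\end{proof}

\begin{Remark}
The textbook proof of the non-sharp Young inequality applies H\"older's inequality to
\[
fg=(f^pg^q)^{1/r}\,(f^{p\mu}g^{q\lambda})^{1/r'}.
\]
This is~\eqref{factor} with $\gamma$ replaced by $1$ and $S',T'$ by $f^p,g^q$. The optimal constant is obtained just by moving a weight from one factor to the other.
\end{Remark}

\begin{Remark}
For $r<1$, the estimates~\eqref{amgm} and~\eqref{holder} are those one finds on unwinding Barthe's change of exponents and inserting Gaussians in the proof of~\cite[Lemma~1]{Barthe}. For $r>1$, the proofs in~\cite{Barthe,Rioul18} amount to testing $w$ against a dual function and integrating along the level curves of $V$, which bounds only the norm of $w$. We have not found the pointwise statement of Theorem~\ref{pointwise} in the literature.
\end{Remark}

\section{The R\'enyi EPI in Any Dimension}\label{secmain}

The next lemma is the classical tensorization argument~\cite{Beckner}, with its intermediate term retained. It uses Minkowski's integral inequality~\cite[Theorem~2.4]{LiebLoss}: for $\varphi\geq0$ and $r>1$,
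\begin{equation}\label{mink}
\Bigl\|\int\varphi(t,\cdot)\d t\Bigr\|_r\leq\int\|\varphi(t,\cdot)\|_r\d t .
\end{equation}
For $0<r<1$ the inequality is reversed, as one sees by applying~\eqref{mink} to $\varphi^r$ with exponent $1/r$ and the two variables exchanged.

\begin{Lemma}[Marginals Reduce the Deficit]\label{marginal}
Let $f,g$ be as in Definition~\ref{deficit}. For $s\in\R$, put $\bar f(s)=\|f(s,\cdot)\|_p$ and $\bar g(s)=\|g(s,\cdot)\|_q$, the norms being over the last $n-1$ coordinates (for $n=1$, put $\bar f=f$ and $\bar g=g$). Then
\begin{equation}
\delta(f,g)\geq\delta(\bar f,\bar g)\geq0 .
\end{equation}
\end{Lemma}

\begin{proof}
We have $\|\bar f\|_p=\|f\|_p$ and $\|\bar g\|_q=\|g\|_q$, and after changing $f,g$ on null sets we may assume that $\bar f,\bar g$ are finite. Corollary~\ref{dimone} gives the second inequality. The first is trivial for $n=1$, and we proceed by induction on $n$. Let $r>1$. For $z\in\R$, use~\eqref{mink} and then $\delta\geq0$ in dimension $n-1$ (slices of norm zero contribute nothing):
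\begin{equation}
\|(f\star g)(z,\cdot)\|_r\leq\int_\R\bigl\|f(az-bt,\cdot)\star g(bz+at,\cdot)\bigr\|_r\d t\leq C^{n-1}\,(\bar f\star\bar g)(z).
\end{equation}
Hence $\|f\star g\|_r\leq C^{n-1}\|\bar f\star\bar g\|_r$. For $r<1$ all these inequalities are reversed and $r'<0$. In both cases $\delta(f,g)\geq\delta(\bar f,\bar g)$.
\end{proof}

Since the first coordinate axis may point in any direction, this lemma also settles the case of equality.

\begin{Theorem}[R\'enyi EPI~\cite{DCT,Rioul18}]\label{main}
Let $p,q,r$ be admissible, and let $X,Y\in\R^n$ be independent with densities $f\in L^p(\R^n)$ and $g\in L^q(\R^n)$. Then~\eqref{repi} holds, where the left side may be $+\infty$ if $r<1$. Equality holds if and only if $X$ and $Y$ are normal with the same covariance matrix. For zero-mean variables, this means that they are identically distributed and normal.
\end{Theorem}

\begin{proof}
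Inequality~\eqref{repi} is the statement $\delta(f,g)\geq0$ of Lemma~\ref{marginal}.

Suppose $\delta(f,g)=0$, so that $\delta(\bar f,\bar g)=0$. Let $X_p$ and $Y_q$ be the escort vectors, whose densities are proportional to $f^p$ and $g^q$. Their first coordinates have densities proportional to $\bar f^{\,p}$ and $\bar g^{\,q}$. By Corollary~\ref{dimone} and the orthogonal invariance of $\delta$, for every unit vector $\theta$ the variables $\theta\cdot X_p$ and $\theta\cdot Y_q$ are normal, with
\begin{equation}
p\operatorname{Var}(\theta\cdot X_p)=q\operatorname{Var}(\theta\cdot Y_q)>0 .
\end{equation}
A random vector whose one-dimensional projections are all normal is normal, since these projections determine its characteristic function~\cite{CramerWold}. So $X_p$ and $Y_q$ are normal with covariances $\mathbf K/p$ and $\mathbf K/q$ for one positive definite matrix $\mathbf K$. Taking $p$th and $q$th roots of their densities shows that $X$ and $Y$ are normal with covariance $\mathbf K$.

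Conversely, if $X$ and $Y$ are normal with covariance $\mathbf K$, then so is $aX+bY$. A normal density with this covariance has $L^s$ norm $\det(2\pi\mathbf K)^{-1/(2s')}\|\gamma\|_s^n$ for $s=p,q,r$. The determinants cancel in $\delta(f,g)$ because $1/p'+1/q'=1/r'$, and $\delta(f,g)=0$.
\end{proof}

\begin{Remark}
Burchard had already deduced the extremizers of Young's inequality in $\R^n$ from those on the line by working in every direction, through Steiner symmetrization; see the account in~\cite{Christ}. Using marginals makes symmetrization unnecessary.
\end{Remark}

\section{Conclusion}\label{secconcl}

For all admissible orders and all densities in $L^p$ and $L^q$, inequality~\eqref{repi} and its equality case follow from the factorization~\eqref{factor} and the arithmetic-geometric mean, H\"older and Minkowski inequalities. The table shows what this saves over the two closest proofs.

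\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Barthe~\cite{Barthe} & Rioul~\cite{Rioul18,Rioul19} & This proof\\
\midrule
Regularity & by approximation & assumed & not needed\\
Dual function & in $L^{r'}$ & escort of the sum & none\\
Nonlinear substitution & in the plane & Knothe or Brenier maps & in one variable\\
Orders $<1$ & change of exponents & same argument & same argument\\
Equality, $n=1$ & smoothing, Fourier transform & equal derivatives & equal derivatives, no gaps\\
Equality, $n>1$ & not treated & Jacobian matrices & projections\\
\bottomrule
\end{tabular}
\end{center}

Unlike the heat flow proofs, the argument needs no differentiation along a flow, no decay estimates and no limits in time. The inequality for several variables and the R\'enyi EPIs with a multiplicative constant or a modified exponent (which for orders $<1$ assume log-concave densities) are deduced from Theorem~\ref{main} in~\cite{Rioul18}, and those deductions are unaffected.

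\begin{thebibliography}{99}

\bibitem{Shannon} Shannon, C.E. A mathematical theory of communication. \emph{Bell Syst. Tech. J.} \textbf{1948}, \emph{27}, 379--423, 623--656.

\bibitem{DCT} Dembo, A.; Cover, T.M.; Thomas, J.A. Information theoretic inequalities. \emph{IEEE Trans. Inf. Theory} \textbf{1991}, \emph{37}, 1501--1518.

\bibitem{Beckner} Beckner, W. Inequalities in Fourier analysis. \emph{Ann. Math.} \textbf{1975}, \emph{102}, 159--182.

\bibitem{BL} Brascamp, H.J.; Lieb, E.H. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.} \textbf{1976}, \emph{20}, 151--173.

\bibitem{Lieb} Lieb, E.H. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.} \textbf{1990}, \emph{102}, 179--208.

\bibitem{Rioul18} Rioul, O. R\'enyi entropy power inequalities via normal transport and rotation. \emph{Entropy} \textbf{2018}, \emph{20}, 641; arXiv:1807.02622.

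\bibitem{CLL} Carlen, E.A.; Lieb, E.H.; Loss, M. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \emph{J. Geom. Anal.} \textbf{2004}, \emph{14}, 487--520.

\bibitem{BennettBez} Bennett, J.; Bez, N. Closure properties of solutions to heat inequalities. arXiv:0806.2086, \textbf{2008}.

\bibitem{CDP} Chen, W.-K.; Dafnis, N.; Paouris, G. Improved H\"older and reverse H\"older inequalities for correlated Gaussian random vectors. arXiv:1306.2410, \textbf{2013}.

\bibitem{CEL} Cordero-Erausquin, D.; Ledoux, M. The geometry of Euclidean convolution inequalities and entropy. arXiv:0907.2861, \textbf{2009}.

\bibitem{Lehec} Lehec, J. Short probabilistic proof of the Brascamp--Lieb and Barthe theorems. \emph{Canad. Math. Bull.} \textbf{2014}, \emph{57}, 585--597.

\bibitem{Barthe} Barthe, F. Optimal Young's inequality and its converse: a simple proof. \emph{Geom. Funct. Anal.} \textbf{1998}, \emph{8}, 234--242; arXiv:math/9704210.

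\bibitem{Rioul19} Rioul, O. R\'enyi entropy power and normal transport. arXiv:1902.06120, \textbf{2019}.

\bibitem{LiebLoss} Lieb, E.H.; Loss, M. \emph{Analysis}, 2nd ed.; American Mathematical Society: Providence, RI, 2001.

\bibitem{CramerWold} Cram\'er, H.; Wold, H. Some theorems on distribution functions. \emph{J. London Math. Soc.} \textbf{1936}, \emph{11}, 290--294.

\bibitem{Christ} Christ, M. Extremizers of a Radon transform inequality. arXiv:1106.0719, \textbf{2011}.

\end{thebibliography}

\end{document}
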